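\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\thesection}{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathbb{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Distributed Stochastic Optimization over Graphons: Necessary and Sufficient Conditions and Sharp Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuum of nodes that communicate through a graphon in order to minimize the integral of their local cost functions. Chen, Li and Zong gave sufficient conditions under which stochastic gradient descent and gradient tracking converge in mean square, uniformly over the nodes. For stochastic gradient descent with their class of costs, we give conditions that are both necessary and sufficient. They apply to each individual problem, to every graphon and to all continuous nonnegative gains. The proof rests on a two-sided comparison with an explicit Gaussian system. For regular gains we also determine the error up to constant factors, on every graphon, in terms of the resolvent of the graphon Laplacian. We then show that the gain conditions found for connected graphons remain sufficient for nonconvex local costs whose integral satisfies a Polyak--\L ojasiewicz condition, for sector-bounded nonlinear interactions and for jointly connected dynamic graphons. For gradient tracking, we weaken the known hypotheses, find the exact region of convergence for power-law gains and obtain rates that are sharp in the worst case.
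\end{abstract}

\begin{IEEEkeywords}
Graphon particle system, stochastic gradient descent, gradient tracking, necessary and sufficient condition, convergence rate.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} a network is large and dense, its nodes can be labeled by $[0,1]$ and its links described by a graphon, that is, a symmetric measurable function $A:[0,1]^2\to[0,1]$ (\cite{Lovasz}). Suppose that node $p$ knows only its own cost $V(p,\cdot)$ and that the network has to solve
\begin{equation}\label{problem}
\min_{x\in\R^n}V(x),\qquad V(x)=\int_0^1V(p,x)dp .
\end{equation}
Let $x^*$ be the minimizer. For a family $X=(X_p)_{p\in[0,1]}$ of random vectors, put
\[
(\Lap X)_p=\int_0^1A(p,q)\big(X_p-E[X_q]\big)dq .
\]
Chen, Li and Zong (\cite{CLZ2}) introduced two algorithms for (\ref{problem}). The distributed stochastic gradient descent (D-SGD) algorithm is
\begin{equation}\label{sgd}
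dx_p=-\alpha_1(t)(\Lap x)_pdt-\alpha_2(t)\nabla_xV(p,x_p)dt-\alpha_2(t)\Sigma_1dw_p ,
\end{equation}
where the $w_p$ are standard Brownian motions and $\Sigma_1\in\R^{n\times n}$. It is the limit of discrete-time algorithms on finite networks (\cite{CLZ1}). The distributed stochastic gradient tracking (D-SGT) algorithm, in the transformed variables of \cite[(19)]{CLZ2}, is
\begin{equation}\label{sgt}
\left\{\begin{aligned}
\dot z_p&=-\beta_3(t)(\Lap z)_p-\beta_1(t)y_p+\beta_1(t)\beta_3(t)(\Lap y)_p,\\
\dot{\widetilde y}_p&=-\beta_3(t)(\Lap y)_p+\beta_2(t)\eta_p(t),\qquad y_p=\widetilde y_p+\beta_2(t)\nabla_xV(p,z_p),
\end{aligned}\right.
\end{equation}
where $E[\widetilde y_p(0)]=0$ and the $\eta_p$ are centered continuous processes with uniformly bounded second moments.

The main theorem on (\ref{sgd}), namely \cite[Theorem 3.2]{CLZ2}, asserts that
\begin{equation}\label{conv}
\cE(t):=\sup_{p\in[0,1]}\big(E[|x_p(t)-x^*|^2]\big)^{1/2}\longrightarrow0,\qquad t\to\infty .
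\end{equation}
It assumes a connected graphon, uniformly smooth and strongly convex local costs, and positive gains with
\begin{equation}\label{oldgains}
\int_0^\infty\alpha_2=\infty,\qquad\int_0^\infty\alpha_2^2<\infty,\qquad\frac{\alpha_2(t)}{\alpha_1(t)}\to0,\qquad\alpha_1(t)\to0 .
\end{equation}
The counterpart for (\ref{sgt}) is \cite[Theorem 3.4]{CLZ2}. Neither theorem has a rate or a converse. Explicit rates, nonlinear interactions and dynamic graphons are among the open problems listed in \cite{CLZ2}.

Several other works are close to ours. Bayraktar and Wu (\cite{BW}) proved ergodicity of time-invariant dissipative graphon particle systems. Bonnet, Pouradier Duteil and Sigalotti (\cite{BPS}) studied deterministic consensus on time-varying graphons. On finite graphs, upper bounds on the error are available for decentralized gradient descent (\cite{YLY}), for its two-time-scale variants (\cite{RTM}) and for continuous-time stochastic versions (\cite{SLY}). One may also view (\ref{sgd}) as a penalized gradient flow. For such flows, \cite{AC,QSP,LSSPQ} give sufficient conditions for convergence in a Hilbert space, which does not control the supremum in (\ref{conv}). We know of no earlier characterization of (\ref{conv}) and of no earlier two-sided estimate of $\cE(t)$.

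Our contributions are the following.
\begin{itemize}
\item We characterize (\ref{conv}) for every graphon, all continuous nonnegative gains and every family of costs in the class of \cite{CLZ2} (Theorem \ref{thm:iff}). The costs enter only through $g(p)=\nabla_xV(p,x^*)$. Of the four conditions in (\ref{oldgains}), only the first is necessary.
\item For regular gains, we find the order of $\cE(t)$ for each individual problem, with no assumption on the graphon (Theorem \ref{thm:rate}). On a connected graphon, with $g\not\equiv0$ and gains of order $t^{-\gamma_1}$ and $t^{-\gamma_2}$, the mean square error has order $t^{-2(\gamma_2-\gamma_1)}$ (Corollary \ref{cor:rate}).
\item We prove (\ref{conv}), with a rate, for nonconvex costs, nonlinear interactions and dynamic graphons simultaneously (Theorem \ref{thm:general}). The gain conditions are those which are already necessary in the setting of \cite{CLZ2}.
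\item For D-SGT, we remove the convexity of the local costs, relax the gain conditions, and determine the region of convergence and the worst-case rates for power-law gains (Theorem \ref{thm:sgt}).
\end{itemize}

Three of our techniques have known antecedents. Appleby, Cheng and Rodkina (\cite{ACR}) classified finite-dimensional equations with fading noise by comparison with a linear equation. Following a path of penalized equilibria is classical (\cite{ACo}; see also \cite{QSP}). The unperturbed part of Lemma \ref{lem:iss} adapts the ideas of \cite[Theorems 4.8 and 5.5]{BPS} to random states.

Section 2 collects definitions and assumptions. Section 3 states the results, Section 4 illustrates them, and Section 5 lists the questions that remain. All proofs are in the appendices.

\textbf{Notation}: The Euclidean norm is $|\cdot|$, and $\|\cdot\|_E=(E[|\cdot|^2])^{1/2}$. For a family $X=(X_p)$, random or not,
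\[
\|X\|_\infty=\sup_p\|X_p\|_E,\quad\|X\|_2^2=\int_0^1\|X_p\|_E^2dp,\quad\bar X=\int_0^1E[X_p]dp,\quad X^\perp=X-\bar X .
\]
The supremum runs over all $p$; it is not an essential supremum. The Banach space of bounded measurable functions $[0,1]\to\R^n$ with the norm $\|\cdot\|_\infty$ is $B$, and $L^2=L^2([0,1],\R^n)$. We put $\sigma^2=\operatorname{Tr}(\Sigma_1\Sigma_1^{\mathsf T})$, $a(s,t)=\int_s^t\alpha_1$, $b(s,t)=\int_s^t\alpha_2$ and
\[
F[c;f](t)=\int_0^te^{-\int_s^tc(r)dr}f(s)ds .
\]
The letter $C$ denotes positive constants independent of $t$ and $p$. We write $f\asymp h$ if $C^{-1}h\le f\le Ch$ for all large $t$.

\section{Preliminaries}
Let $d(p)=\int_0^1A(p,q)dq$ and $d_*=\inf_pd(p)$. On deterministic functions, $\Lap$ is the graphon Laplacian. The algebraic connectivity is
\[
\lambda_2(A)=\inf\{\ip{\Lap f}{f}_{L^2}:f\in L^2,\ \|f\|_2=1,\ \bar f=0\}.
\]

\begin{definition}
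A measurable set $S\subseteq[0,1]$ is \emph{isolated} if $A=0$ a.e. on $S\times S^c$. The graphon is \emph{connected} if $d_*>0$ and every isolated set has measure $0$ or $1$.
\end{definition}

\begin{lemma}\label{lem:lap}
(i) On $B$, we have $\|e^{-\tau\Lap}\|\le1$ and $\|\Lap e^{-\tau\Lap}\|\le\tau^{-1/2}$ for $\tau>0$, and $\|\epsilon(\epsilon+\Lap)^{-1}\|\le1$ for $\epsilon>0$.

(ii) On $L^2$, $\Lap$ is self-adjoint with spectrum in $[0,2]$. Its kernel is the closed span of the functions $v\mathbf 1_S$ with $v\in\R^n$ and $S$ isolated.

(iii) $A$ is connected if and only if $d_*>0$ and $\lambda_2(A)>0$.
\end{lemma}

The two inequalities in (iii) are the form in which connectivity is used in \cite{CLZ2}.

\begin{assumption}\label{as:smooth}
$V(p,x)$ is integrable in $p$ and differentiable in $x$. Each $\nabla_xV(p,\cdot)$ is $\kappa$-Lipschitz, and $\sup_p|\nabla_xV(p,0)|<\infty$.
\end{assumption}

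\begin{assumption}\label{as:convex}
Each $V(p,\cdot)$ is $\kappa_2$-strongly convex, where $\kappa_2>0$.
\end{assumption}

These are the assumptions of \cite{CLZ2} on the costs. The function $g(p)=\nabla_xV(p,x^*)$ belongs to $B$, and $\bar g=0$.

Throughout, all gains are continuous and nonnegative. The initial states are \emph{admissible}: they are independent of the noises and have uniformly bounded second moments, and the law of the data of node $p$ (initial state and noise path) is measurable in $p$. The equations and the conclusions involve only the laws of single nodes. We may therefore drive all nodes by one Brownian motion and take the data jointly measurable in $(p,\omega)$, by writing a probability kernel as a measurable function of $p$ and of a uniform random variable (\cite[Lemma 3.22]{Kal}). All drifts below are Lipschitz for $\|\cdot\|_\infty$, locally uniformly in $t$. Picard iteration thus gives unique global solutions, continuous in $t$ for $\|\cdot\|_\infty$.

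\section{Main Results}

\subsection{Comparison with a Gaussian System}
In this subsection, $A$ may be replaced by any measurable kernel $A_t(p,q)\in[0,1]$, possibly time-varying and nonsymmetric. We write $\Lap_t$ and $d_t$ for its Laplacian and its degree function. Consider the linear system
\begin{equation}\label{gauss}
d\xi_p=-\alpha_1(t)(\Lap_t\xi)_pdt-\alpha_2(t)\big(\kappa_2\xi_p+g(p)\big)dt-\alpha_2(t)\Sigma_1dw_p,\qquad\xi_p(0)=0,
\end{equation}
and put $\cG(t)=\|\xi(t)\|_\infty$.

\begin{theorem}\label{thm:comp}
For the problem (\ref{problem}) and the algorithm (\ref{sgd}), if Assumptions \ref{as:smooth}--\ref{as:convex} hold, then for all $t\ge0$,
\begin{equation}\label{comp}
|\cE(t)-\cG(t)|\le e^{-\kappa_2b(0,t)}\cE(0)+(\kappa-\kappa_2)F\big[\kappa_2\alpha_2;\alpha_2\min\{\cE,\cG\}\big](t).
\end{equation}
If moreover $\int_0^\infty\alpha_2=\infty$, then
\begin{equation}\label{limsup}
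\frac{\kappa_2}{\kappa}\limsup_{t\to\infty}\cG(t)\le\limsup_{t\to\infty}\cE(t)\le\frac{\kappa}{\kappa_2}\limsup_{t\to\infty}\cG(t).
\end{equation}
\end{theorem}

\subsection{Necessary and Sufficient Conditions for D-SGD Algorithm}
We return to a fixed graphon $A$. Its interplay with the costs is measured by
\[
K(\epsilon)=\|\epsilon(\epsilon+\Lap)^{-1}g\|_\infty,\qquad\epsilon>0 .
\]
Consider the following conditions, where $\sup\emptyset=0$.
\begin{itemize}
\item[(C1)] $\int_0^\infty\alpha_2(t)dt=\infty$.
\item[(C2)] $\int_Sg(p)dp=0$ for every isolated set $S$.
\item[(C3)] $\omega(\delta):=\sup\{|g(p)|:d(p)<\delta\}\to0$ as $\delta\downarrow0$.
\item[(C4)] Either $g\equiv0$, or $F[\alpha_1;\alpha_2](t)\to0$.
\item[(C5)] Either $\sigma=0$, or $F[d_*\alpha_1+\alpha_2;\alpha_2^2](t)\to0$.
\end{itemize}
The next lemma is an ergodic theorem in the supremum norm. It needs no spectral gap.

\begin{lemma}\label{lem:erg}
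For any graphon and any $g\in B$, the following are equivalent: (a) (C2) and (C3) hold; (b) $K(\epsilon)\to0$ as $\epsilon\downarrow0$; (c) $\|e^{-\tau\Lap}g\|_\infty\to0$ as $\tau\to\infty$.
\end{lemma}

Together with Theorem \ref{thm:comp}, it leads to our main result.

\begin{theorem}\label{thm:iff}
For the problem (\ref{problem}) and the algorithm (\ref{sgd}) on any graphon, let Assumptions \ref{as:smooth}--\ref{as:convex} hold. Then (\ref{conv}) holds for all admissible initial states if and only if (C1)--(C5) hold. Under (C1), convergence from a single admissible initial state already implies (C2)--(C5).
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $A$, $\Sigma_1$ and the gains. Then (\ref{conv}) holds for all costs satisfying Assumptions \ref{as:smooth}--\ref{as:convex} and all admissible initial states if and only if $A$ is connected and
\begin{equation}\label{gains}
\int_0^\infty\alpha_2=\infty,\qquad\lim_{t\to\infty}\int_0^te^{-\int_s^t\alpha_1}\big(\alpha_2(s)+\sigma^2\alpha_2^2(s)\big)ds=0 .
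\end{equation}
\end{corollary}

\begin{remark}
Condition (C2) says that every isolated group of positive measure has $x^*$ as its own minimizer. Condition (C3) says that nodes of small degree must have local minimizers close to $x^*$. Under (\ref{oldgains}) we have $\int_0^\infty\alpha_1=\infty$ and $\alpha_2+\sigma^2\alpha_2^2=o(\alpha_1)$, which gives (\ref{gains}). Hence \cite[Theorem 3.2]{CLZ2} is contained in the sufficiency part of Corollary \ref{cor:iff}.
\end{remark}

\subsection{Convergence Rate of D-SGD Algorithm}
For gains that vary slowly, the error can be determined up to constant factors.

\begin{assumption}\label{as:reg}
The gains $\alpha_1,\alpha_2$ are positive and continuously differentiable, and for all large $t$,
\[
\frac{|\dot\alpha_1(t)|}{\alpha_1(t)}+\frac{|\dot\alpha_2(t)|}{\alpha_2(t)}\le\frac{\kappa_2^2}{8\kappa}\,\alpha_2(t).
\]
\end{assumption}

\begin{theorem}\label{thm:rate}
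For the problem (\ref{problem}) and the algorithm (\ref{sgd}) on any graphon, let Assumptions \ref{as:smooth}--\ref{as:convex} and \ref{as:reg} hold. If $g\not\equiv0$ or $\sigma>0$, then for every admissible initial state,
\begin{equation}\label{rate}
\sup_{p\in[0,1]}E\big[|x_p(t)-x^*|^2\big]\asymp K\Big(\frac{\alpha_2(t)}{\alpha_1(t)}\Big)^2+\frac{\sigma^2\alpha_2^2(t)}{d_*\alpha_1(t)+\alpha_2(t)} .
\end{equation}
\end{theorem}

We specialize this to the power-law gains
\begin{equation}\label{power}
\alpha_i(t)=c_i(1+t)^{-\gamma_i},\qquad c_i>0,\qquad0\le\gamma_1<\gamma_2\le1 .
\end{equation}

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{as:smooth}--\ref{as:convex} hold.

(i) Let $A$ be connected, let $g\not\equiv0$, and take the gains (\ref{power}), with $c_2\ge16\kappa/\kappa_2^2$ if $\gamma_2=1$. Then $\cE^2(t)\asymp t^{-2(\gamma_2-\gamma_1)}$.

(ii) For any graphon and any gains, if $\|g\|_2>0$ and (C1) and (\ref{conv}) hold, then $\int_0^\infty\alpha_1(t)\cE(t)dt=\infty$.
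\end{corollary}

\begin{remark}
A constant $\alpha_1$, which (\ref{oldgains}) excludes, gives $\cE^2(t)\asymp t^{-2}$ in (i) when $\gamma_2=1$. By (ii), if $\|g\|_2>0$, then no gains with (C1) and bounded $\alpha_1$ give $O(t^{-2-\delta})$ for any $\delta>0$. Rates faster than $t^{-1}$ are possible because the noise averages out over a continuum of nodes.
\end{remark}

\subsection{Nonconvex Costs, Nonlinear Interactions and Dynamic Graphons}
Let $A_t$, $t\ge0$, be graphons, jointly measurable in $(t,p,q)$. Consider
\begin{equation}\label{nonlin}
dx_p=\alpha_1(t)\Psi_t(x)_pdt-\alpha_2(t)\nabla_xV(p,x_p)dt-\alpha_2(t)\Sigma_1dw_p ,
\end{equation}
where, with $\mu_q$ denoting the law of $X_q$,
\[
\Psi_t(X)_p=\int_0^1A_t(p,q)\int_{\R^n}\psi(y-X_p)\mu_q(dy)dq .
\]
If $\psi$ is the identity, then $\Psi_t=-\Lap_t$.

\begin{assumption}\label{as:pl}
There is $\kappa_0>0$ such that, for all $x\in\R^n$,
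\[
|\nabla V(x)|^2\ge2\kappa_0\big(V(x)-V(x^*)\big)\ge\kappa_0^2|x-x^*|^2 .
\]
\end{assumption}

This is the Polyak--\L ojasiewicz condition with a unique minimizer (see \cite{KNS}). It concerns only the global cost, and it follows from Assumption \ref{as:convex} with $\kappa_0=\kappa_2$.

\begin{assumption}\label{as:psi}
The map $\psi:\R^n\to\R^n$ is odd and $\ell$-Lipschitz, and $\ip{\psi(v)}{v}\ge\ell_0|v|^2$ for all $v$, where $\ell_0>0$.
\end{assumption}

\begin{definition}\label{def:joint}
The family $(A_t)$ is \emph{jointly connected for the gain $c$} if there are $T_0,\lambda_0>0$ with the following property. Whenever $\int_s^tc=T_0$, the graphon $T_0^{-1}\int_s^tc(r)A_rdr$ has algebraic connectivity and all degrees at least $\lambda_0$.
\end{definition}

These are persistence conditions of the type used in \cite{BPS}, with time measured by the gain. A fixed connected graphon is jointly connected for every gain.

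\begin{lemma}\label{lem:iss}
Let Assumption \ref{as:psi} hold, let $\int_0^\infty c=\infty$, and let $(A_t)$ be jointly connected for $c$. There are $C,\lambda>0$, depending only on $\ell,\ell_0,T_0,\lambda_0$, with the following property. If
\[
dX_p=c(t)\Psi_t(X)_pdt+f_p(t)dt+\varsigma(t)\Sigma_1dw_p,\qquad\|f(t)\|_\infty\le h(t),
\]
where $h,\varsigma$ are deterministic and continuous and $\|X(t)\|_\infty$ is locally bounded, then
\[
\|X^\perp(t)\|_\infty\le C\Big(e^{-\lambda\int_0^tc}\|X^\perp(0)\|_\infty+F[\lambda c;h](t)+\sigma F[\lambda c;\varsigma^2](t)^{1/2}\Big).
\]
\end{lemma}

For nonnegative functions $\alpha$ and $r$, define
\[
\Gamma[\alpha;r](t)=r(t)+e^{-\kappa_0\int_0^t\alpha}+F[\kappa_0\alpha;\alpha r](t).
\]

\begin{theorem}\label{thm:general}
For the problem (\ref{problem}) and the algorithm (\ref{nonlin}), let Assumptions \ref{as:smooth} and \ref{as:pl}--\ref{as:psi} hold, and let $(A_t)$ be jointly connected for $\alpha_1$.

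(i) If (\ref{gains}) holds, then $\cE(t)\le C\,\Gamma[\alpha_2;r](t)\to0$, where
\[
r(t)=e^{-\lambda a(0,t)}+F[\lambda\alpha_1;\alpha_2](t)+\sigma F[\lambda\alpha_1;\alpha_2^2](t)^{1/2}.
\]
For the gains (\ref{power}), with $\kappa_0c_2>1-\gamma_1$ if $\gamma_2=1$, this gives $\cE^2(t)=O(t^{-2(\gamma_2-\gamma_1)})$.

(ii) Conversely, let $\psi$ be the identity, let $A_t\equiv A$ be connected and let $g\not\equiv0$. Then (C1) and (\ref{conv}) imply (\ref{gains}).
\end{theorem}

\begin{remark}
Part (i) needs no regularity of $A_t$ in $t$. It therefore applies to graphons generated by feedback from the laws of the states, along any solution for which joint connectivity holds. This is automatic if the feedback keeps $A_t$ above a fixed connected graphon.
\end{remark}

\subsection{Convergence of D-SGT Algorithm}
Since $\nabla V(x^*)=0$, the conclusion of \cite[Theorem 3.4]{CLZ2} reads
\begin{equation}\label{convsgt}
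\|z(t)-x^*\|_\infty\to0,\qquad\|y(t)\|_\infty\to0 .
\end{equation}

\begin{theorem}\label{thm:sgt}
For the problem (\ref{problem}) and the algorithm (\ref{sgt}), let Assumptions \ref{as:smooth} and \ref{as:pl} hold.

(i) Replace $\Lap$ by $\Lap_t$, where $(A_t)$ is jointly connected for $\beta_3$. Let $\beta_3$ be bounded and $\int_0^\infty\beta_3=\int_0^\infty\beta_1\beta_2=\infty$. With $\lambda$ from Lemma \ref{lem:iss}, put
\[
r_y=\beta_2+e^{-\lambda\int_0^t\beta_3}+F[\lambda\beta_3;\beta_2],\qquad r_z=e^{-\lambda\int_0^t\beta_3}+F[\lambda\beta_3;\beta_1r_y].
\]
If $r_z(t)\to0$, then
\[
\|z(t)-x^*\|_\infty\le C\,\Gamma[\beta_1\beta_2;r_z](t)\to0,\qquad\|y(t)\|_\infty\le Cr_y(t).
\]
In particular, (\ref{convsgt}) holds if $\beta_1=O(\beta_3)$ and $\beta_2=o(\beta_3)$.

(ii) Let $A$ be a fixed connected graphon, and let $\beta_i(t)=c_i(1+t)^{-\gamma_i}$ with $c_i>0$, $\gamma_1,\gamma_2\ge0$ and $\gamma_3>0$. Then (\ref{convsgt}) holds for all costs, noises and initial states as above if and only if
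\begin{equation}\label{region}
\gamma_3<\gamma_2,\qquad2\gamma_3<\gamma_1+\gamma_2\le1 .
\end{equation}
In this case, provided that $\kappa_0c_1c_2>1-2\gamma_3$ when $\gamma_1+\gamma_2=1$,
\begin{equation}\label{sgtrate}
\|z(t)-x^*\|_\infty^2=O\big(t^{-2(\gamma_1+\gamma_2-2\gamma_3)}\big),\qquad\|y(t)\|_\infty^2=O\big(t^{-2(\gamma_2-\gamma_3)}\big).
\end{equation}
Both orders are attained for $V(p,x)=|x|^2/2$ and a bounded noise.
\end{theorem}

\begin{remark}
Besides Assumption \ref{as:convex}, \cite[Theorem 3.4]{CLZ2} requires $\beta_3\to0$, $\beta_1=o(\beta_3)$ and $\beta_2=o(\beta_1)$. For power-law gains, its hypotheses amount to $0<\gamma_3<\gamma_1<\gamma_2$ and $\gamma_1+\gamma_2\le1$, which is a proper part of the region (\ref{region}).
\end{remark}

\section{Examples}
\emph{Example 1.} In the simulations of \cite{CLZ2}, the graphon is connected, $g(p)=(8p-4)x_0/7$ with $x_0\neq0$, $\gamma_1=0.6$ and $\gamma_2=0.85$. By Corollary \ref{cor:rate}, the mean square error of the continuum system has order exactly $t^{-1/2}$.

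\emph{Example 2.} The gains $\alpha_1(t)=1+\sin t$ and $\alpha_2(t)=(1+t)^{-1/4}$ violate the last three conditions in (\ref{oldgains}). They satisfy (\ref{gains}), because $a(s,t)\ge t-s-2$.

\emph{Example 3.} Let $n=1$, $\phi(p)=|2p-1|$ and $A(p,q)=\phi(p)\phi(q)$, so that $d=\phi/2$ and $d_*=0$. Let $V(p,x)=x^2/2+g(p)x$ with $g(p)=\operatorname{sgn}(2p-1)\phi(p)^\theta$ and $\theta\in[0,1]$. On functions that are odd about $1/2$, $\Lap$ is multiplication by $d$. Hence $K(\epsilon)=\sup_{0<s\le1}\epsilon s^\theta/(\epsilon+s/2)$, which has order $\epsilon^\theta$ as $\epsilon\downarrow0$. For the gains (\ref{power}) with $\gamma_2<1$, Theorem \ref{thm:rate} gives
\[
\cE^2(t)\asymp t^{-2\theta(\gamma_2-\gamma_1)}+\sigma^2t^{-\gamma_2}.
\]
Thus the algorithm converges uniformly exactly when $\theta>0$.

\emph{Example 4.} Let $n=1$, $V(p,x)=x^2/2+(2p-1)(2x^2+x)$ and $\psi(v)=v+2\sin v$. The local costs are strictly concave for $p<3/8$, and $\psi$ is not monotone. Theorem \ref{thm:general} (i) applies with $\kappa_0=1$, $\ell=3$ and $\ell_0=1-2/\pi$.

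\section{Conclusions and Future Works}
For smooth and strongly convex local costs, we have decided exactly when D-SGD over a graphon converges uniformly in mean square, and we have found the order of its error for regular gains. We have also extended convergence to nonconvex costs, nonlinear interactions and dynamic graphons, and settled the case of power-law gains for D-SGT.

Some questions remain. We have no characterization for D-SGT with arbitrary gains. Assumption \ref{as:psi} excludes bounded interactions such as the Kuramoto coupling, and Definition \ref{def:joint} excludes adaptation that destroys connectivity. Finally, our results concern the continuum systems and do not sharpen the discretization bound of \cite[Theorem 3.3]{CLZ2}.

\appendices
\renewcommand{\thelemma}{A.\arabic{lemma}}
\section{Basic Estimates and Proof of Theorem \ref{thm:comp}}

\emph{Proof of Lemma \ref{lem:lap}:}
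(i) Write $\Lap=I-P$, where
\[
(Pf)(p)=(1-d(p))f(p)+\int_0^1A(p,q)f(q)dq .
\]
Then $\|P\|\le1$ on $B$, and $e^{-\tau\Lap}=\sum_k\pi_k(\tau)P^k$ with $\pi_k(\tau)=e^{-\tau}\tau^k/k!$. This gives the first bound. Since $\pi_k'=\pi_k(k-\tau)/\tau$ and the Poisson law has variance $\tau$,
\[
\|\Lap e^{-\tau\Lap}\|\le\tau^{-1}\sum_k\pi_k(\tau)|k-\tau|\le\tau^{-1/2}.
\]
(This use of the Poisson variance is classical; see \cite{Chernoff}.) The third bound follows from $(\epsilon+\Lap)^{-1}=\int_0^\infty e^{-\epsilon\tau}e^{-\tau\Lap}d\tau$.

(ii) By the symmetry of $A$, $\Lap$ is self-adjoint and
\[
\ip{\Lap f}{f}_{L^2}=\tfrac12\iint A(p,q)|f(p)-f(q)|^2dpdq\in[0,2\|f\|_2^2].
\]
So $f$ is in the kernel if and only if $f(p)=f(q)$ for a.e. $(p,q)$ with $A(p,q)>0$. This holds for $v\mathbf 1_S$ if $S$ is isolated. Conversely, if it holds for $f$, then the preimages under $f$ of Borel sets are isolated, and $f$ is a limit of simple functions built on these sets.

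(iii) If $\lambda_2(A)>0$, the kernel consists of the constants, so isolated sets have measure $0$ or $1$. Conversely, let $A$ be connected. The operator $\Lap$ differs from multiplication by $d$ by a Hilbert--Schmidt operator. By Weyl's theorem, its essential spectrum lies in $[d_*,1]$. Hence $0$ is an isolated point of the spectrum. By (ii), its eigenspace consists of the constants, so $\lambda_2(A)>0$. \hfill$\blacksquare$

\begin{lemma}\label{lem:filter}
Let $c,\widetilde c,f$ be continuous and nonnegative.

(i) If $\int_0^\infty c=\infty$ and $f\le mc$ for large $t$, where $m$ is a constant, then $\limsup F[c;f]\le m$.

(ii) Let $F[c;f]\to0$. Then $f\equiv0$ or $\int_0^\infty c=\infty$. Moreover, $F[\widetilde c;f]\to0$ whenever $\widetilde c\ge\lambda c$ for some $\lambda>0$.

(iii) Let $F[\alpha_1+\alpha_2;\alpha_2]\to0$. Then $F[\alpha_1+\alpha_2;f]\to0$ if and only if $F[\alpha_1;f]\to0$.

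(iv) Let $c=c_0(1+t)^{-\gamma}$ and $f=f_0(1+t)^{-\nu}$ with $c_0,f_0>0$, and let $\dot\varphi=-c\varphi+(1+o(1))f$. If $\gamma<1$, then $\varphi\sim f/c$. If $\gamma=1$ and $c_0>\nu-1$, then $\varphi\asymp f/c$.
\end{lemma}

\begin{proof}
(i) The contribution of any bounded time interval tends to zero, and $F[c;c]\le1$.

(ii) The first claim follows from $F[c;f](t)\ge e^{-\int_0^\infty c}\int_0^tf$. For the second, we may assume that $\int_0^\infty c=\infty$, $\widetilde c=\lambda c$ and $\lambda<1$. We have
\[
F[\lambda c;f]=F[c;f]+(1-\lambda)F\big[\lambda c;\,cF[c;f]\big],
\]
since both sides solve $\dot\varphi=-\lambda c\varphi+f$, $\varphi(0)=0$. Now apply (i).

(iii) The function $\rho=F[\alpha_1+\alpha_2;\alpha_2]$ is continuous, is less than $1$ and tends to $0$. Hence $1-\rho\ge1/m$ for some $m>0$. Integrating $\dot\rho=-\alpha_1\rho+\alpha_2(1-\rho)$ gives $b(s,t)\le m(1+a(s,t))$. Thus
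\[
F[(1+m)\alpha_1;f]\le e^mF[\alpha_1+\alpha_2;f]\le e^mF[\alpha_1;f],
\]
and (ii) completes the proof.

(iv) The function $(f/c)e^{\int_0^tc}$ tends to infinity, and its derivative is
\[
fe^{\int_0^tc}\big(1+(\gamma-\nu)(1+t)^{\gamma-1}/c_0\big).
\]
The derivative of $\varphi e^{\int_0^tc}$ is $(1+o(1))fe^{\int_0^tc}$. Apply L'Hospital's rule.
\end{proof}

We shall repeatedly use the following implication, valid for $y,k,h\ge0$ with $y^2$ absolutely continuous:
\begin{equation}\label{sqrt}
\tfrac12(y^2)'\le-ky^2+hy\ \text{ a.e.}\quad\Longrightarrow\quad y(t)\le e^{-\int_0^tk}y(0)+F[k;h](t).
\end{equation}
To verify it, differentiate $(e^{2\int_0^tk}y^2+\delta)^{1/2}$ and let $\delta\downarrow0$.

\begin{lemma}\label{lem:max}
Let $A_t(p,q)\in[0,1]$ be a measurable kernel. Let $\dot u_p=-\alpha_1(\Lap_tu)_p+f_p$, with $\|u\|_\infty$ and $\|f\|_\infty$ locally bounded. Suppose that $k,h\ge0$ are continuous and that, for each $p$ and a.e. $t$,
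\[
E\ip{u_p}{f_p}\le-k\|u_p\|_E^2+h\|u_p\|_E .
\]
Then $\|u(t)\|_\infty\le e^{-\int_0^tk}\|u(0)\|_\infty+F[k;h](t)$. The same holds from any other initial time.
\end{lemma}

\begin{proof}
Put $U_p=\|u_p\|_E$ and $U=\|u\|_\infty$. Since $d_t\le1$ and $U_p\le U$,
\[
\tfrac12(U_p^2)'\le\alpha_1d_t(p)(U-U_p)U_p-kU_p^2+hU_p\le-(\alpha_1+k)U_p^2+(\alpha_1U+h)U_p .
\]
Apply (\ref{sqrt}) and take the supremum over $p$. The function $\varphi(t)=e^{\int_0^t(\alpha_1+k)}U(t)$ then satisfies
\[
\varphi(t)\le U(0)+\int_0^t\Big(\alpha_1(s)\varphi(s)+e^{\int_0^s(\alpha_1+k)}h(s)\Big)ds .
\]
Gronwall's inequality gives $\varphi(t)\le e^{a(0,t)}\big(U(0)+\int_0^te^{\int_0^sk}h(s)ds\big)$, which is the claim.
\end{proof}

From now on, $G_p(v)=\nabla_xV(p,x^*+v)-g(p)$. We use the following standard fact (\cite[Theorem 2.1.5]{Nes}) about the gradient $R$ of a continuously differentiable function on $\R^n$:
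\begin{equation}\label{nest}
0\le\ip{R(v)-R(v')}{v-v'}\le m|v-v'|^2\ \ \forall\,v,v'\quad\Longrightarrow\quad R\text{ is $m$-Lipschitz}.
\end{equation}

\emph{Proof of Theorem \ref{thm:comp}:}
The map $R_p(v)=G_p(v)-\kappa_2v$ is monotone and vanishes at $0$. By (\ref{nest}), it is $(\kappa-\kappa_2)$-Lipschitz. Put $u=x-x^*-\xi$. The noises cancel, and
\begin{equation}\label{ueq}
\dot u_p=-\alpha_1(\Lap_tu)_p-\kappa_2\alpha_2u_p-\alpha_2R_p(x_p-x^*).
\end{equation}
Monotonicity gives $\ip{u_p}{R_p(x_p-x^*)}\ge\ip{u_p}{R_p(\xi_p)}$. Estimating either side by the Lipschitz bound, we get
\[
-E\ip{u_p}{R_p(x_p-x^*)}\le(\kappa-\kappa_2)\min\{\cE,\cG\}\|u_p\|_E .
\]
Lemma \ref{lem:max} and $|\cE-\cG|\le\|u\|_\infty$ yield (\ref{comp}). If $\int_0^\infty\alpha_2=\infty$, then Lemma \ref{lem:filter} (i) gives
\[
\limsup|\cE-\cG|\le(\kappa/\kappa_2-1)\min\{\limsup\cE,\limsup\cG\},
\]
and (\ref{limsup}) follows. \hfill$\blacksquare$

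\renewcommand{\thelemma}{B.\arabic{lemma}}
\section{Proof of Theorem \ref{thm:iff}}
For every isolated set $S$ and every $p$,
\begin{equation}\label{conserve}
\int_S(e^{-\tau\Lap}g)(q)dq=\int_Sg(q)dq,\qquad|(e^{-\tau\Lap}g)(p)-g(p)|\le2\tau d(p)\|g\|_\infty .
\end{equation}
The equality follows from Lemma \ref{lem:lap} (ii). The inequality follows from $|(\Lap f)(p)|\le2d(p)\|f\|_\infty$ and Lemma \ref{lem:lap} (i). We write $h_\epsilon=\epsilon(\epsilon+\Lap)^{-1}g$, so that $K(\epsilon)=\|h_\epsilon\|_\infty$ and
\begin{equation}\label{res}
(\epsilon+d(p))h_\epsilon(p)=\epsilon g(p)+\int_0^1A(p,q)h_\epsilon(q)dq .
\end{equation}

\emph{Proof of Lemma \ref{lem:erg}:}
(a)$\Rightarrow$(b). By (C2) and Lemma \ref{lem:lap} (ii), $g$ is orthogonal to the kernel of $\Lap$. The spectral theorem gives $\|h_\epsilon\|_2\to0$. Fix $\delta>0$ and suppose that $K(\epsilon)>\omega(\delta)$. If $d(p)<\delta$, then by (\ref{res}),
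\[
|h_\epsilon(p)|\le\frac{\epsilon\omega(\delta)+d(p)K(\epsilon)}{\epsilon+d(p)}\le\frac{\epsilon\omega(\delta)+\delta K(\epsilon)}{\epsilon+\delta}<K(\epsilon).
\]
Hence $K(\epsilon)$ is the supremum of $|h_\epsilon|$ over $\{d\ge\delta\}$. Using (\ref{res}) on this set, we obtain in all cases
\[
K(\epsilon)\le\max\big\{\omega(\delta),\ \delta^{-1}(\epsilon\|g\|_\infty+\|h_\epsilon\|_2)\big\}.
\]
Let $\epsilon\downarrow0$ and then $\delta\downarrow0$.

(b)$\Rightarrow$(c). We have $g=h_\epsilon+\epsilon^{-1}\Lap h_\epsilon$. By Lemma \ref{lem:lap} (i),
\[
\|e^{-\tau\Lap}g\|_\infty\le(1+\epsilon^{-1}\tau^{-1/2})K(\epsilon).
\]
Take $\epsilon=\tau^{-1/2}$.

(c)$\Rightarrow$(a). By (\ref{conserve}), both $|\int_Sg|$ and $\omega(0+)$ are at most $\|e^{-\tau\Lap}g\|_\infty$ for every $\tau$. \hfill$\blacksquare$

\begin{lemma}\label{lem:gauss}
Consider (\ref{gauss}) on a fixed graphon, with any $\kappa_2>0$ and any $g\in B$. Under (C1), $\cG(t)\to0$ if and only if (C2)--(C5) hold.
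\end{lemma}

\begin{proof}
The mean of $\xi(t)$ is $-M(t)$, where
\[
M(t)=\int_0^t\alpha_2(s)e^{-\kappa_2b(s,t)}e^{-a(s,t)\Lap}g\,ds .
\]
By It\^o's isometry, $E[|\xi_p-E[\xi_p]|^2]=\sigma^2F[2d(p)\alpha_1+2\kappa_2\alpha_2;\alpha_2^2]$. The supremum of this over $p$ is $\sigma^2F[2d_*\alpha_1+2\kappa_2\alpha_2;\alpha_2^2]$. By Lemma \ref{lem:filter} (ii), it tends to zero if and only if (C5) holds. It remains to show that $\|M(t)\|_\infty\to0$ if and only if (C2)--(C4) hold. We may assume that $g\not\equiv0$.

Suppose that (C2)--(C4) hold, and let $\delta>0$. By Lemma \ref{lem:erg}, there is $C_\delta$ such that $\|e^{-\tau\Lap}g\|_\infty\le\delta+C_\delta e^{-\tau}$ for all $\tau\ge0$. Hence
\[
\|M(t)\|_\infty\le\delta/\kappa_2+C_\delta F[\alpha_1;\alpha_2](t),
\]
and so $\|M(t)\|_\infty\to0$.

Conversely, suppose that $\|M(t)\|_\infty\to0$. Put $m(t)=F[\kappa_2\alpha_2;\alpha_2](t)$, which tends to $1/\kappa_2$. By (\ref{conserve}),
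\[
\int_SM_p(t)dp=m(t)\int_Sg,\qquad|M_p(t)-m(t)g(p)|\le2m(t)a(0,t)d(p)\|g\|_\infty .
\]
For each fixed $t$, both $m(t)|\int_Sg|$ and $m(t)\omega(0+)$ are therefore at most $\|M(t)\|_\infty$. Letting $t\to\infty$ gives (C2) and (C3).

If $\|g\|_2>0$, then Lemma \ref{lem:lap} (ii) gives
\[
\ip{g}{M(t)}_{L^2}\ge\|g\|_2^2F[2\alpha_1+\kappa_2\alpha_2;\alpha_2](t).
\]
If $g=0$ a.e., choose $p$ with $g(p)\ne0$. Then $(e^{-\tau\Lap}g)(p)=e^{-\tau d(p)}g(p)$, so
\[
|M_p(t)|\ge|g(p)|F[2\alpha_1+\kappa_2\alpha_2;\alpha_2](t).
\]
In both cases, Lemma \ref{lem:filter} (ii) gives $F[\alpha_1+\alpha_2;\alpha_2]\to0$. Lemma \ref{lem:filter} (iii) then gives (C4).
\end{proof}

\emph{Proof of Theorem \ref{thm:iff}:}
Under (C1), all assertions follow from (\ref{limsup}) and Lemma \ref{lem:gauss}. It remains to prove that (C1) is necessary. By the symmetry of $A$, every solution satisfies
\begin{equation}\label{avg}
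\frac{d\bar x}{dt}=-\alpha_2(t)\int_0^1E[\nabla_xV(p,x_p)]dp .
\end{equation}
Suppose that (C1) fails, and choose $T$ with $\kappa\int_T^\infty\alpha_2\le1/2$. Without noise, (\ref{sgd}) is a Lipschitz differential equation in $B$. For $v\in\R^n$, solve it backward from the constant function $v$ at time $T$. Let $x^v$ be the solution of the noisy system (\ref{sgd}) started from the resulting initial state.

By Gronwall's inequality, $\|x^v(T)-v\|_\infty\le C_T$ with $C_T$ independent of $v$. Since the gradients are monotone, Lemma \ref{lem:max} with $k=h=0$ gives $\|x^v(t)-x^0(t)\|_\infty\le|v|+2C_T$ for $t\ge T$. Then (\ref{avg}) yields
\[
|\bar x^v(t)-\bar x^0(t)|\ge|v|-2C_T-\tfrac12(|v|+2C_T)=\tfrac12|v|-3C_T,\qquad t\ge T .
\]
If $|v|>6C_T$, then $x^v$ and $x^0$ cannot both satisfy (\ref{conv}). \hfill$\blacksquare$

\emph{Proof of Corollary \ref{cor:iff}:}
Every $g\in B$ with $\bar g=0$ arises from the costs $V(p,x)=|x|^2/2+\ip{g(p)}{x}$. Let $v$ be a unit vector. For an isolated set $S$ of measure $|S|$, the choice $g=(\mathbf 1_S-|S|)v$ in (C2) forces $|S|\in\{0,1\}$. The choice $g=\pm v$ on the two halves of $[0,1]$ in (C3) forces $d_*>0$. Conversely, on a connected graphon, (C2) and (C3) hold for every $g\in B$ with $\bar g=0$.

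Finally, let $d_*>0$ and $F[\alpha_1;\alpha_2]\to0$. By Lemma \ref{lem:filter} (ii)--(iii), $F[d_*\alpha_1+\alpha_2;\alpha_2^2]\to0$ if and only if $F[\alpha_1;\alpha_2^2]\to0$. Hence, when $d_*>0$, (\ref{gains}) implies (C1), (C4) and (C5), and it is equivalent to them if $g\not\equiv0$. \hfill$\blacksquare$

\renewcommand{\thelemma}{C.\arabic{lemma}}
\section{Proof of Theorem \ref{thm:rate}}
We first study the equilibria of the noiseless system with frozen gains. For $f\in B$, put $G(f)(p)=G_p(f(p))$ and
\[
N_\epsilon(f)=\Lap f+\epsilon G(f)+\epsilon g .
\]

\begin{lemma}\label{lem:path}
Let Assumptions \ref{as:smooth}--\ref{as:convex} hold. For each $\epsilon>0$, $N_\epsilon$ has a unique zero $\zeta^\epsilon\in B$. For all $\epsilon,\epsilon'>0$,
\begin{gather}
\frac{K(\epsilon)}{2+\kappa}\le\|\zeta^\epsilon\|_\infty\le\Big(1+\frac{1+\kappa}{\kappa_2}\Big)K(\epsilon),\label{path1}\\
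\|\zeta^\epsilon-\zeta^{\epsilon'}\|_\infty\le\frac{2\kappa}{\kappa_2}\Big|\frac{\epsilon}{\epsilon'}-1\Big|\,\|\zeta^{\epsilon'}\|_\infty .\label{path2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\delta=1/(1+\epsilon\kappa)$. By (\ref{nest}), the map $v\mapsto(1-\delta d(p))v-\delta\epsilon G_p(v)$ is Lipschitz with constant $1-\delta d(p)-\delta\epsilon\kappa_2$. Hence $f\mapsto f-\delta N_\epsilon(f)$ is a contraction of $B$ with constant $1-\delta\epsilon\kappa_2$. Its fixed point $\zeta^\epsilon$ satisfies
\begin{equation}\label{resid}
\|f-\zeta^\epsilon\|_\infty\le(\epsilon\kappa_2)^{-1}\|N_\epsilon(f)\|_\infty,\qquad f\in B .
\end{equation}
Since $N_\epsilon(-h_\epsilon)=\epsilon h_\epsilon+\epsilon G(-h_\epsilon)$, the upper bound in (\ref{path1}) follows from (\ref{resid}). The lower bound follows from Lemma \ref{lem:lap} (i) and the identity
\[
\zeta^\epsilon+h_\epsilon=\epsilon(\epsilon+\Lap)^{-1}\big(\zeta^\epsilon-G(\zeta^\epsilon)\big).
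\]
With $\rho=\epsilon/\epsilon'$, we have $N_\epsilon(\rho\zeta^{\epsilon'})=\epsilon\big(G(\rho\zeta^{\epsilon'})-G(\zeta^{\epsilon'})\big)$. By (\ref{resid}),
\[
\|\rho\zeta^{\epsilon'}-\zeta^\epsilon\|_\infty\le(\kappa/\kappa_2)|\rho-1|\,\|\zeta^{\epsilon'}\|_\infty .
\]
As $\kappa\ge\kappa_2$, this gives (\ref{path2}).
\end{proof}

\emph{Proof of Theorem \ref{thm:rate}:}
Let the inequality in Assumption \ref{as:reg} hold for $t\ge T$, where $T>0$. It shows that $(1/\alpha_2)'$ is bounded, so $b(0,t)\to\infty$. Put
\[
\zeta(t)=\zeta^{\alpha_2(t)/\alpha_1(t)},\qquad Z(t)=\|\zeta(t)\|_\infty,\qquad\varrho(t)=\frac{\sigma\alpha_2(t)}{(d_*\alpha_1(t)+\alpha_2(t))^{1/2}} .
\]
By (\ref{path1}), we have to prove that $\cE\asymp Z+\varrho$. By Lemma \ref{lem:path}, $\zeta(\cdot)$ is locally Lipschitz in $B$. By (\ref{path2}) and Assumption \ref{as:reg}, for each $p$ and a.e. $t\ge T$,
\begin{equation}\label{slow}
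|\dot\zeta_p|\le\tfrac14\kappa_2\alpha_2Z,\qquad|\dot Z|\le\tfrac14\kappa_2\alpha_2Z,\qquad|\dot\varrho|\le\tfrac14\kappa_2\alpha_2\varrho .
\end{equation}
Since $g\not\equiv0$ or $\sigma>0$, we have $Z(T)+\varrho(T)>0$. Therefore
\begin{equation}\label{floor}
Z(t)+\varrho(t)\ge C^{-1}e^{-\kappa_2b(0,t)/4},\qquad t\ge T .
\end{equation}

\emph{Step 1: the variances.} Let $m_p=E[x_p]$, $v_p=E[|x_p-m_p|^2]$ and $S=\sup_pv_p^{1/2}$. It\^o's formula gives
\[
\dot v_p=-2\alpha_1d(p)v_p-2\alpha_2E\ip{x_p-m_p}{\nabla_xV(p,x_p)-\nabla_xV(p,m_p)}+\sigma^2\alpha_2^2 .
\]
The expectation lies between $\kappa_2v_p$ and $\kappa v_p$. With $\varphi_k=\sigma^2F[2d_*\alpha_1+2k\alpha_2;\alpha_2^2]$, it follows that
\[
\varphi_\kappa(t)\le S^2(t)\le e^{-2\kappa_2b(0,t)}S^2(0)+\varphi_{\kappa_2}(t).
\]
Let $k\in\{\kappa_2,\kappa\}$. By (\ref{slow}), for $t\ge T$ the function $(\varrho^2)'+2(d_*\alpha_1+k\alpha_2)\varrho^2$ lies between two positive multiples of $\sigma^2\alpha_2^2$. So for large $C$, the functions $C^{-1}\varrho^2$ and $C\varrho^2$ are a subsolution and a supersolution of the linear equation for $\varphi_k$, and they enclose $\varphi_k$ at time $T$. Hence
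\begin{equation}\label{var}
C^{-1}\varrho(t)\le S(t)\le C\varrho(t)+Ce^{-\kappa_2b(0,t)},\qquad t\ge T .
\end{equation}

\emph{Step 2: the means.} Put $D=m-x^*-\zeta$. Since $\alpha_1\Lap\zeta+\alpha_2(G(\zeta)+g)=0$,
\[
\dot D_p=-\alpha_1(\Lap D)_p-\alpha_2\big(G_p(\zeta_p+D_p)-G_p(\zeta_p)\big)-\alpha_2\Delta_p-\dot\zeta_p ,
\]
where $\Delta_p=E[\nabla_xV(p,x_p)]-\nabla_xV(p,m_p)$ and $|\Delta_p|\le\kappa S$. Lemma \ref{lem:max} gives
\[
\|D(t)\|_\infty\le Ce^{-\kappa_2b(0,t)}+\int_T^te^{-\kappa_2b(s,t)}\alpha_2(s)\Big(\frac{\kappa_2}{4}Z(s)+\kappa S(s)\Big)ds .
\]
By (\ref{slow}), $Z(s)\le e^{\kappa_2b(s,t)/4}Z(t)$ for $T\le s\le t$, and the same holds for $\varrho$. Together with (\ref{var}), this gives
\[
\|D(t)\|_\infty\le\tfrac13Z(t)+C\varrho(t)+C(1+b(0,t))e^{-\kappa_2b(0,t)} .
\]
By (\ref{floor}), the last term is $o(Z+\varrho)$. Hence
\[
\tfrac23Z-C\varrho-o(Z+\varrho)\le\|m-x^*\|_\infty\le\tfrac43Z+C\varrho+o(Z+\varrho).
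\]

\emph{Step 3: conclusion.} We have $\cE\le\|m-x^*\|_\infty+S=O(Z+\varrho)$. On the other hand, $\|m-x^*\|_\infty\le\cE$ and $\varrho\le CS\le C\cE$. Thus $\frac23(Z+\varrho)\le C\cE+o(Z+\varrho)$, which is the lower bound. \hfill$\blacksquare$

\emph{Proof of Corollary \ref{cor:rate}:}
(i) The gains satisfy Assumption \ref{as:reg}. From $(\epsilon+\Lap)h_\epsilon=\epsilon g$ we get $K(\epsilon)\ge\epsilon\|g\|_\infty/(\epsilon+2)$. Since $\bar g=0$, we have $\|h_\epsilon\|_2\le\epsilon\|g\|_2/\lambda_2(A)$, and (\ref{res}) gives
\[
K(\epsilon)\le\epsilon\,d_*^{-1}\big(1+1/\lambda_2(A)\big)\|g\|_\infty .
\]
So the first term in (\ref{rate}) has order $(\alpha_2/\alpha_1)^2$. The second is $O((\alpha_2/\alpha_1)^2)$, because $d_*>0$ and $\alpha_1$ is bounded.

(ii) With $m=E[x]$, the function $\varphi=\ip{g}{m-x^*}_{L^2}$ is bounded, and
\[
\dot\varphi\le2\|g\|_2\alpha_1\cE-\alpha_2\|g\|_2\big(\|g\|_2-\kappa\cE\big).
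\]
For large $t$, the last bracket exceeds $\|g\|_2/2$. Integrate and use (C1). \hfill$\blacksquare$

\renewcommand{\thelemma}{D.\arabic{lemma}}
\section{Proofs of Theorems \ref{thm:general} and \ref{thm:sgt}}

\emph{Proof of Lemma \ref{lem:iss}:}
The map $\Psi_t$ vanishes at $0$ and is $2\ell$-Lipschitz for $\|\cdot\|_\infty$. It does not change when a constant vector is added to its argument. Since $\psi$ is odd and $A_t$ is symmetric, $\overline{\Psi_t(X)}=0$. Choose $0=t_0<t_1<\cdots$ with $\int_0^{t_k}c=kT_0$. On $I_k=[t_k,t_{k+1}]$, let $Y$ solve
\[
\dot Y=c\Psi_t(Y),\qquad Y(t_k)=X^\perp(t_k).
\]
Then $\bar Y=0$ on $I_k$.

\emph{Step 1: contraction for $\|\cdot\|_2$.} For a graphon $W$ and a family $U$, put
\[
Q_W(U)=\iint W(p,q)E[|U_p-U_q'|^2]dpdq ,
\]
where $U'$ is an independent copy of $U$. Then $Q_W^{1/2}$ is a seminorm bounded by $2\|\cdot\|_2$. With $\Lap_W$ and $d_W$ denoting the Laplacian and the degree function of $W$,
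\begin{equation}\label{poinc}
Q_W(U)=2\ip{\Lap_WE[U]}{E[U]}_{L^2}+2\int_0^1d_W(p)\|U_p-E[U_p]\|_E^2dp .
\end{equation}
Symmetrization and Assumption \ref{as:psi} give
\begin{equation}\label{diss}
\frac{d}{dt}\|Y\|_2^2=-c\iint A_t(p,q)E\ip{\psi(Y_q'-Y_p)}{Y_q'-Y_p}dpdq\le-\ell_0c\,Q_{A_t}(Y).
\end{equation}
Let $J=\int_{I_k}c(t)Q_{A_t}(Y(t))dt$. Jensen's inequality gives $\|\Psi_t(Y)\|_2\le\ell Q_{A_t}(Y)^{1/2}$, so $\|Y(t)-Y(t_k)\|_2\le\ell(T_0J)^{1/2}$ on $I_k$. By joint connectivity, (\ref{poinc}) and the triangle inequality,
\[
(2T_0\lambda_0)^{1/2}\|Y(t_k)\|_2\le\Big(\int_{I_k}c(t)Q_{A_t}(Y(t_k))dt\Big)^{1/2}\le(1+2\ell T_0)J^{1/2}.
\]
Integrating (\ref{diss}), we obtain
\begin{equation}\label{c2}
\|Y(t_{k+1})\|_2^2\le\Big(1-\frac{2\ell_0T_0\lambda_0}{(1+2\ell T_0)^2}\Big)\|Y(t_k)\|_2^2 .
\end{equation}

\emph{Step 2: contraction for an equivalent supremum norm.} Since $|\psi(Y_q'-Y_p)+\psi(Y_p)|\le\ell|Y_q'|$,
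\[
\frac12\frac{d}{dt}\|Y_p\|_E^2\le-\ell_0c\,d_t(p)\|Y_p\|_E^2+\ell c\|Y\|_2\|Y_p\|_E .
\]
By (\ref{diss}), $\|Y\|_2$ is nonincreasing. So (\ref{sqrt}) and joint connectivity give
\begin{equation}\label{cinf}
\|Y(t_{k+1})\|_\infty\le e^{-\ell_0T_0\lambda_0}\|Y(t_k)\|_\infty+\ell T_0\|Y(t_k)\|_2 .
\end{equation}
Let $\theta_0\in(0,1)$ bound both $e^{-\ell_0T_0\lambda_0}$ and the square root of the factor in (\ref{c2}). Put
\[
\theta=\frac{1+\theta_0}{2},\qquad\|\cdot\|_*=\|\cdot\|_\infty+\frac{2\ell T_0}{1-\theta_0}\|\cdot\|_2 .
\]
This norm is equivalent to $\|\cdot\|_\infty$. By (\ref{c2}) and (\ref{cinf}), $\|Y(t_{k+1})\|_*\le\theta\|Y(t_k)\|_*$.

\emph{Step 3: the perturbation.} For $t\ge t_j$, put
\[
\nu_j(t)=\int_{I_j\cap[0,t]}h+\sigma\Big(\int_{I_j\cap[0,t]}\varsigma^2\Big)^{1/2}.
\]
For $t\in I_k$, It\^o's isometry and Gronwall's inequality give
\[
\|X(t)-\bar X(t_k)-Y(t)\|_\infty\le e^{2\ell T_0}\nu_k(t),\qquad\|Y(t)\|_\infty\le e^{2\ell T_0}\|X^\perp(t_k)\|_\infty .
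\]
As $\bar Y=0$, we get $\|X^\perp(t)-Y(t)\|_\infty\le2e^{2\ell T_0}\nu_k(t)$. In particular,
\[
\|X^\perp(t_{k+1})\|_*\le\theta\|X^\perp(t_k)\|_*+C\nu_k(t_{k+1}).
\]
Iterating, we find
\[
\|X^\perp(t)\|_\infty\le C\Big(\theta^k\|X^\perp(0)\|_\infty+\sum_{j=0}^k\theta^{k-j}\nu_j(t)\Big),\qquad t\in I_k .
\]
Define $\lambda$ by $\theta=e^{-\lambda T_0}$. Then $\theta^{k-j}\le\theta^{-1}e^{-\lambda\int_s^tc}$ for $s\in I_j\cap[0,t]$. This bounds the initial term and the terms with $h$ as required. For the noise terms, first apply the Cauchy--Schwarz inequality in the form
\[
\sum_j\theta^{k-j}u_j^{1/2}\le(1-\theta)^{-1/2}\Big(\sum_j\theta^{k-j}u_j\Big)^{1/2},\qquad u_j=\int_{I_j\cap[0,t]}\varsigma^2,
\]
and then use the same bound on $\theta^{k-j}$. \hfill$\blacksquare$

The next lemma serves both algorithms.

\begin{lemma}\label{lem:gain}
Let Assumptions \ref{as:smooth} and \ref{as:pl} hold. Let $\alpha,r\ge0$ be continuous, with $\int_0^\infty\alpha=\infty$ and $r(t)\to0$. Let $X(t)$ be continuous for $\|\cdot\|_\infty$, and put $H(t)=1+\sup_{s\le t}\|X(s)-x^*\|_\infty$. Suppose that
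\[
\frac{d\bar X}{dt}=-\alpha(t)\int_0^1E[\nabla_xV(p,X_p)]dp,\qquad\|X^\perp(t)\|_\infty\le Cr(t)H(t).
\]
Then $H$ is bounded, and $\|X(t)-x^*\|_\infty\le C\,\Gamma[\alpha;r](t)\to0$.
\end{lemma}

\begin{proof}
Put $u=\|X^\perp\|_\infty$ and $W=V(\bar X)-V(x^*)$. Since $\nabla V$ is $\kappa$-Lipschitz and $x^*$ is a global minimizer, $|\nabla V(\bar X)|^2\le2\kappa W$ and $W\le\frac\kappa2|\bar X-x^*|^2$. The integral in the hypothesis differs from $\nabla V(\bar X)$ by at most $\kappa u$. Hence
\[
\dot W\le-2\kappa_0\alpha W+\kappa\alpha u(2\kappa W)^{1/2}.
\]
By (\ref{sqrt}) and $W\ge\frac{\kappa_0}2|\bar X-x^*|^2$,
\begin{equation}\label{Gam}
\|X(t)-x^*\|_\infty\le u(t)+|\bar X(t)-x^*|\le C\,\Gamma[\alpha;u](t).
\end{equation}
Put $u^*(t)=\sup_{s\le t}u(s)$. By (\ref{Gam}), $H\le C(1+u^*)$, so $u\le Cr(1+u^*)$. Choose $T$ such that $Cr(t)\le1/2$ for $t\ge T$, with this last constant $C$. Then $u^*(t)\le\max\{u^*(T),(1+u^*(t))/2\}$, and hence $u^*\le\max\{u^*(T),1\}$. So $H$ is bounded and $u\le Cr$. The conclusion follows from (\ref{Gam}) and Lemma \ref{lem:filter} (i).
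\end{proof}

\emph{Proof of Theorem \ref{thm:general}:}
(i) By (\ref{gains}) and Lemma \ref{lem:filter} (ii), $\int_0^\infty\alpha_1=\infty$ and $r(t)\to0$. Define $H$ as in Lemma \ref{lem:gain} with $X=x$. The gradient term in (\ref{nonlin}) has norm at most $C\alpha_2H$, and $H$ is nondecreasing. Lemma \ref{lem:iss} therefore gives $\|x^\perp\|_\infty\le CrH$. Since $\overline{\Psi_t(x)}=0$, equation (\ref{avg}) holds, and Lemma \ref{lem:gain} gives the bound on $\cE$.

For the gains (\ref{power}), Lemma \ref{lem:filter} (iv) gives first $r(t)=O(t^{-(\gamma_2-\gamma_1)})$ and then $\Gamma[\alpha_2;r](t)=O(t^{-(\gamma_2-\gamma_1)})$.

(ii) Define $\xi$ and $R_p$ with $1$ in place of $\kappa_2$. Then (\ref{ueq}) remains valid, and $|R_p(v)|\le(1+\kappa)|v|$. By Lemma \ref{lem:max},
\[
\cG(t)\le\cE(t)+e^{-b(0,t)}\cE(0)+(1+\kappa)F[\alpha_2;\alpha_2\cE](t)\to0 .
\]
Lemma \ref{lem:gauss} gives (C4) and (C5). As in the proof of Corollary \ref{cor:iff}, (\ref{gains}) follows. \hfill$\blacksquare$

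\emph{Proof of Theorem \ref{thm:sgt}:}
(i) The symmetry of $A_t$ and the conditions $E[\eta_p]=0$ and $E[\widetilde y_p(0)]=0$ show that $\overline{\widetilde y}(t)=0$ for all $t$. Hence $\bar z$ satisfies the equation in Lemma \ref{lem:gain} with $\alpha=\beta_1\beta_2$. Define $H$ with $X=z$.

Since $\beta_3$ is bounded, $\dot{\widetilde y}=-\beta_3\Lap_t\widetilde y+f$ with $\|f\|_\infty\le C\beta_2H$. Apply Lemma \ref{lem:iss} to $\widetilde y=\widetilde y^\perp$ and add the term $\beta_2\nabla_xV(p,z_p)$. This gives
\[
\|y(t)\|_\infty\le Cr_y(t)H(t).
\]
Consequently, $\dot z=-\beta_3\Lap_tz+\widehat f$ with $\|\widehat f\|_\infty\le C\beta_1r_yH$. A second application of Lemma \ref{lem:iss} gives $\|z^\perp\|_\infty\le Cr_zH$. Lemma \ref{lem:gain} now yields both bounds. If $\beta_2=o(\beta_3)$ and $\beta_1=O(\beta_3)$, then Lemma \ref{lem:filter} (i) gives first $r_y\to0$ and then $r_z\to0$.

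(ii) Suppose that (\ref{region}) holds. Then $\gamma_3<1/2$, and Lemma \ref{lem:filter} (iv) gives
\[
r_y(t)=O\big(t^{-(\gamma_2-\gamma_3)}\big),\qquad r_z(t)=O\big(t^{-(\gamma_1+\gamma_2-2\gamma_3)}\big).
\]
Part (i) gives (\ref{convsgt}). One more application of Lemma \ref{lem:filter} (iv) gives (\ref{sgtrate}).

Conversely, suppose that (\ref{convsgt}) holds for all data, and take $V(p,x)=|x|^2/2$. Then $\bar z(t)=e^{-\int_0^t\beta_1\beta_2}\bar z(0)$, which forces $\gamma_1+\gamma_2\le1$. In particular, $\gamma_2\le1$.

Next take zero initial states. Let $\eta_p(t)=\eta_p$ be constant in time and equal to $\pm v$ with probability $1/2$ each, where $|v|=1$. All expectations vanish. Fix $p$ and write $d=d(p)>0$. Then $z_p(t)=\chi(t)\eta_p$ and $\widetilde y_p(t)=u(t)\eta_p$, where
\[
\dot\chi=-d\beta_3\chi-\beta_1(1-d\beta_3)(u+\beta_2\chi),\qquad\dot u=-d\beta_3u+\beta_2(1-d\beta_3\chi).
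\]
By (\ref{convsgt}), $\chi\to0$ and $u\to0$. Hence $\dot u=-d\beta_3u+(1+o(1))\beta_2$.

If $\gamma_3\ge\gamma_2$, then $\dot u=(1+o(1))\beta_2$. Since $\int_0^\infty\beta_2=\infty$, this contradicts $u\to0$. So $\gamma_3<\gamma_2\le1$, and Lemma \ref{lem:filter} (iv) gives $u\sim\beta_2/(d\beta_3)$. As $\beta_3\to0$ and $\beta_2\chi=o(u)$, we have
\[
\dot\chi=-d\beta_3\chi-(1+o(1))\frac{\beta_1\beta_2}{d\beta_3}.
\]
Applying Lemma \ref{lem:filter} (iv) to $-\chi$, we conclude that
\[
\|z_p(t)\|_E\sim\frac{\beta_1(t)\beta_2(t)}{d^2\beta_3^2(t)},\qquad\|y_p(t)\|_E\sim\frac{\beta_2(t)}{d\beta_3(t)} .
\]
The first relation forces $\gamma_1+\gamma_2>2\gamma_3$, which completes (\ref{region}). Whenever (\ref{region}) holds, (\ref{convsgt}) holds for this example, so the two relations are valid. They show that both orders in (\ref{sgtrate}) are attained. \hfill$\blacksquare$

\end{document}
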